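\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}
\title{Optimal Policies for Two Searchers:\\ the Multiple Play Bandit is EXPTIME-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the sequential allocation of searchers to cells whose states evolve independently, and only while they are searched, with the aim of maximising discounted detections. With one searcher this is the classical multi-armed bandit, which the Gittins index solves in polynomial time. We prove that with two identical searchers, or any fixed larger number, the problem is EXPTIME-complete. We also prove that no polynomial-time rule, index-based or otherwise, always selects an optimal action. This conclusion rests on no unproved complexity assumption. The optimal value remains just as hard to compute when rewards are martingales, as they are in Bayesian learning. The proof uses the relative timing of the two searchers to make them act as distinct stations of a closed queueing network, which in turn simulates an interactive proof.
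\end{abstract}

\section{Introduction}

A controller who watches a border, a coastline or a migration route rarely has enough sensors to cover all of it. In each round she decides where they go, and what happens there changes the value of returning. Grant et al.\ (2020) model this as a combinatorial bandit and give policies with logarithmic regret. They set aside the classical aim of finding an exactly optimal policy for two reasons (see their Section 1.1 and Remark 1). Gittins' theory fails once several cells are searched together, and the dynamic program is too large to solve.

Neither reason shows that the aim is out of reach. With a single searcher the dynamic program is just as large, yet it reduces to one small computation for each cell. There are therefore two possibilities for a team of searchers:
\begin{enumerate}
\item[(a)] some more elaborate structure replaces the index and again gives an efficient optimal policy;
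\item[(b)] exponential computation cannot be avoided.
\end{enumerate}
We prove that (b) holds for the simplest combinatorial action set, in which two identical searchers may be sent to any two cells. We work in the standard setting of Gittins' theorem, where each cell is a finite Markov chain that moves only when it is searched.

\subsection{Related Literature}

The index theorem is due to Gittins and Jones (1974); Gittins et al.\ (2011) give a full account. The indices can be computed in polynomial time (Varaiya et al., 1985), and so can the optimal value, through the formula of Whittle (1980).

With several plays per round, choosing the largest indices is no longer optimal. Pandelis and Teneketzis (1999) give conditions under which it remains so, and Glazebrook and Wilkinson (2000) bound the loss of index-based policies. Other work weakens the objective, either to asymptotically optimal regret (Anantharam et al., 1987) or to approximation of the Bayes-optimal reward (Guha and Munagala, 2013; Guha, 2026). To our knowledge the complexity of the exact problem had not been determined.

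The closest earlier work is that of Papadimitriou and Tsitsiklis (1999). They prove that controlling a closed queueing network with many servers is EXPTIME-complete. They also prove that the average-cost version of the restless bandit of Whittle (1988) is PSPACE-hard. Their networks have distinct servers and their arms move when unplayed, whereas our model has neither feature. In the related area of parallel machine scheduling, NP-hardness is classical (Bruno et al., 1974), and Moseley et al.\ (2026) prove \#P-hardness for stochastic jobs.

Our proof borrows several ideas. The exchange of rewards for holding costs is the tax formulation of Varaiya et al.\ (1985). Lemma \ref{lem:identity} is a version of the quadratic identities for parallel machines of Eastman et al.\ (1964) and Weiss (1990). Gaps that must be filled exactly are a standard device in scheduling reductions (Garey and Johnson, 1979), and our gate equations follow the one-in-three encoding of Schaefer (1978). We start from the interactive proofs of Goldwasser et al.\ (2015). The main new step is a way to make two identical searchers behave as two different servers.

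\subsection{Key Contributions}

For every fixed number $U\ge2$ of identical searchers we obtain the following results.
\begin{itemize}
\item Comparing the optimal value with a threshold is EXPTIME-complete, even when polynomially many bits of accuracy suffice (Theorem \ref{thm:value}).
\item Computing an optimal action requires exponential time, unconditionally (Theorem \ref{thm:policy}).
\item The discounted restless bandit is EXPTIME-complete (Corollary \ref{cor:restless}).
\item The threshold problem stays EXPTIME-complete when every reward process is a martingale with values in $\{0,1,2\}$ (Theorem \ref{thm:martingale}).
\end{itemize}

\subsection{Paper Outline}

Section \ref{sec:model} gives the model. Section \ref{sec:network} proves hardness for an auxiliary problem with two distinct stations. Section \ref{sec:sequential} transfers this to identical searchers and proves the main results. Section \ref{sec:discussion} discusses their scope, and the appendices contain three deferred proofs.

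\section{The Model}\label{sec:model}

There are $K$ cells and $U\le K$ identical searchers. Cell $k$ has an explicitly listed finite set of states, transition probabilities $p_k(s,s')$, an initial state, and rates $\lambda_k(s)\ge0$. We read $\lambda_k(s)$ as the mean number of detections from searching the cell in state $s$. An instance also specifies a discount factor $\beta\in(0,1)$. All numbers are rational and written in binary. The process runs as follows.
\begin{enumerate}
\item At time $t=0,1,\dots$ the controller observes the joint state $\mathbf s_t=(s_{1t},\dots,s_{Kt})$ and chooses a set $\mathbf a_t$ of exactly $U$ cells.
\item Each cell $k\in\mathbf a_t$ earns $\lambda_k(s_{kt})$ and makes one transition, independently of the others.
\item All other cells earn nothing and stay in their current states.
\end{enumerate}
A policy $\pi$ may be randomised and may depend on the whole history. We write
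\[
V(\pi)=\E_\pi\sum_{t\ge0}\beta^t\sum_{k\in\mathbf a_t}\lambda_k(s_{kt}),\qquad \opt=\sup_\pi V(\pi).
\]
The \emph{threshold problem} asks whether $\opt\ge\theta$ for a given rational $\theta$. It belongs to EXPTIME, since the linear program of this Markov decision process has exponential size. In the \emph{gap version}, the input also contains a rational $\Delta>0$, and we are promised that $\opt\ge\theta$ or $\opt\le\theta-\Delta$.

We distinguish two cases.
\begin{enumerate}
\item[(I)] The rates are arbitrary.
\item[(II)] The rates are martingales: $\lambda_k(s)=\sum_{s'}p_k(s,s')\lambda_k(s')$. This is the usual finite-state abstraction of a Bayesian bandit, in which $\lambda_k(s)$ is a posterior mean (Guha and Munagala, 2013).
\end{enumerate}

\begin{remark}\label{rem:model}
Our results also hold if searchers may be left idle. Adding a constant larger than $U\max_{k,s}\lambda_k(s)/(1-\beta)$ to every rate makes idling suboptimal and shifts $\opt$ by a known amount.

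Our hard instances have $\beta$ exponentially close to $1$. For the gap version this is necessary unless $\mathrm{PSPACE}=\mathrm{EXPTIME}$. If $1/(1-\beta)$ is polynomially bounded, a polynomial horizon gives the required accuracy, and the truncated problem can be solved in polynomial space.
\end{remark}

\section{The Two-Station Problem}\label{sec:network}

A \emph{network} has two stations, $L$ and $R$, and $K$ jobs. Each job is a finite Markov chain whose states are called \emph{tasks}. A task has a type, $L$ or $R$, and a positive integer length written in unary.

Station $L$ first becomes free at time $0$, and station $R$ at time $1/2$. A free station must immediately start the current task of a job that is not in service at the other station. It serves that task without interruption, after which the job's next task is drawn and observed. A start is \emph{misplaced} if the type of the task differs from the station.

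\begin{proposition}\label{prop:network}
Let $\mathcal L\in\mathrm{EXPTIME}$. From a word $w$ we can construct in polynomial time a network with $K\ge3$ jobs, and an integer $N$ in binary, with the following properties.
\begin{enumerate}
\item[(i)] If $w\in\mathcal L$, some strategy almost surely never makes a misplaced start.
\item[(ii)] If $w\notin\mathcal L$, every strategy makes a misplaced start by time $N$ with probability at least $1/2$.
\end{enumerate}
\end{proposition}

We reduce from a game against chance. A Boolean circuit $F$ updates a string $\mathbf x_t\in\{0,1\}^d$ by
\[
\mathbf x_{t+1}=F(\mathbf x_t,r_t,a_t).
\]
Here the $r_t$ are independent fair bits, and a prover chooses the bit $a_t$ after seeing $r_0,\dots,r_t$. Step $t$ \emph{rejects} if the first bit of $\mathbf x_{t+1}$ is $1$.

\begin{lemma}\label{lem:gkr}
Let $\mathcal L\in\mathrm{EXPTIME}$. From $w$ we can construct in polynomial time $F$, $\mathbf x_0$ and an integer $N_0$ in binary such that the following hold. If $w\in\mathcal L$, some prover avoids rejection forever, whatever the coins. If $w\notin\mathcal L$, every prover is rejected within $N_0$ steps with probability at least $1/2$.
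\end{lemma}

This is the padded form of a theorem of Goldwasser et al.\ (2015): every language in P has a public-coin interactive proof with perfect completeness, soundness error $1/2$, and a verifier using logarithmic space and polynomial time. Appendix \ref{app:gkr} gives the protocol at the scale we need.

\medskip\noindent\emph{Proof of Proposition \ref{prop:network}:} We write the game as a cyclic list of equations, encode each equation as a sum of task lengths, and then force station $R$ to realise these sums in turn.

\smallskip\noindent\emph{Step 1: equations.} Take a circuit of NOR gates with inputs $x_1,\dots,x_d,r,a$, in which $a$ feeds some gate, and in which gates $\bar f_1,\dots,\bar f_d$ compute the complements of the outputs of $F$. One \emph{pass} consists of the following equations in $0$--$1$ variables, in this order.
\begin{enumerate}
\item[(E1)] $r+r'+r''=s$, where $s$ is drawn uniformly from $\{0,3\}$ in each pass.
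\item[(E2)] For each gate $y$ with inputs $u,v$:
\[
y+y'+u=1,\qquad y+y''+v=1,\qquad y'+y''+y'''=1.
\]
\item[(E3)] $\bar f_1+z+z'=3$.
\item[(E4)] For each $i\le d$: $x_i+\bar f_i+z=2$.
\end{enumerate}
Every equation contains three distinct variables. The equations (E2) can be solved for the auxiliary variables exactly when $y=\mathrm{NOR}(u,v)$. Equation (E3) forbids rejection and sets $z=1$.

A variable must keep one value throughout each of its \emph{lives}. A life of $x_i$ begins at (E4) and continues through (E2) in the next pass. Every other variable lives for one pass. In the first pass, the $x_i$ in (E2) have the values $\mathbf x_0$. Solutions of the first $n$ passes then correspond exactly to $n$ steps of the game without rejection.

\smallskip\noindent\emph{Step 2: jobs for the variables.} Number the equations of a pass $1,\dots,J$, and put $Q=3J+1$ and $H=13JQ^2$. For each variable $u$ and bit $b$, create a job $(u,b)$. It cycles through one task of type $R$ for each occurrence in a life of $u$, in order. The occurrence in position $i\in\{0,1,2\}$ of equation $j$ has length
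\[
H+4jQ^i+b .
\]
All these jobs begin at the start of their cycles, except that $(x_i,\mathbf x_{0,i})$ begins just after its first task. Equation $j$, with right-hand side $s$, has the \emph{demand}
\[
g=3H+4j(1+Q+Q^2)+s,\qquad\text{so that } 3H\le g<4H .
\]

Suppose some of these tasks have total length $g$. Two tasks total less than $3H$ and four total at least $4H$, so there are exactly three. Subtracting $3H$ and reducing modulo $4$ shows that their bits sum to $s$. The remaining terms can be compared digit by digit in base $Q$, since $3J<Q$ rules out carries. Each of the three digits equals $j\ge1$. Hence each position is used exactly once, and all three tasks belong to equation $j$.

Now suppose the demands are met in order. Either job of a variable can supply the first occurrence in a life. Only that job can supply the later ones, because the other is still at the start of its cycle. At the end of the life both are at the start again. Meeting the demands in order is therefore the same as solving the equations.

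\smallskip\noindent\emph{Step 3: enforcing the demands.} Add two more jobs.
\begin{itemize}
\item The \emph{clock} alternates between an $R$-task of length $1$ and an $L$-task whose length is the next demand. It cycles through the equations, and its only random transition draws $s$ for (E1).
\item The \emph{relay} alternates between an $L$-task of length $2$ and an $R$-task of length $1$.
\end{itemize}
Call an integer time $t$ a \emph{checkpoint} if $L$ is free, the relay is waiting with its $L$-task, and the clock is waiting with an $R$-task. We make time $0$ a checkpoint, with (E1) next.

Consider a play with no misplaced start. At a checkpoint $t$, station $L$ must start the relay. At $t+2$ it must start the clock, so the clock's $R$-task must occupy exactly $[t+\frac12,t+\frac32]$. The next demand $g$ is revealed at $t+\frac32$, and the clock leaves $L$ at $t'=t+2+g$. By then the relay must have completed its $R$-task, so $t'$ is a checkpoint.

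By the same argument, $R$ must be free at $t'+\frac12$. Thus the interval $[t+\frac32,t'+\frac12]$, of length $g+1$, is filled by the relay's unit task and by variable tasks of total length exactly $g$. This deduction uses only the starts up to time $t'+2$.

Conversely, suppose three variable tasks meet the demand. Station $R$ can serve one of them, then the relay, then the other two. This leads to the next checkpoint without a misplaced start, which proves (i).

For (ii), let $N=(4H+1)JN_0+2$. A strategy for the network defines a prover: $a_t$ is the bit of the first job $(a,b)$ served in pass $t$, or $0$ if there is none. This bit is fixed before the next coin is revealed. If no start is misplaced by time $N$, this prover survives $N_0$ steps. By Lemma \ref{lem:gkr}, that has probability at most $1/2$. $\square$

\section{Sequential Problem}\label{sec:sequential}

\subsection{Case (I): Arbitrary rates}

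\begin{theorem}\label{thm:value}
For every fixed $U\ge2$, the threshold problem is EXPTIME-complete under polynomial-time many-one reductions. Its gap version is also EXPTIME-hard.
\end{theorem}

The obstacle is that a cell cannot tell which searcher is working on it, so a misplaced start cannot be penalised directly. We record it in the timing instead.

Tasks become uninterruptible runs of searches whose lengths are multiples of an integer $m$. Each searcher therefore has a phase modulo $m$. Each cell eventually \emph{retires} during one of its tasks. This shifts the phase of its searcher by $+2$ or $-2$, according to the type of the task. Much later the cells die, one by one. The expected loss from the imbalance between the last two cells depends on the difference of the phases, and we arrange for it to be least when no retirement was misplaced.

\subsubsection{The instance}

Let $U=2$, and take a network from Proposition \ref{prop:network} with largest task length $\ell$. Put
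\[
m=8K+2,\quad \eta=\frac1{20mN},\quad B=\frac{2(\ell+2)^2m^2}{\eta^2},\quad \varepsilon=\frac{\eta}{500KB^2},\quad M=\frac{m^2}{\varepsilon^2}.
\]
Each job becomes a cell, built as follows.
\begin{itemize}
\item A task of length $j$ begins with a deterministic run of $jm-2$ searches. On the last of these the cell tosses a coin, and \emph{retires} with probability $\eta$.
\item If the cell does not retire, the task ends after $2$ more searches. The next task is then drawn as in the network.
\item If it retires, the task ends after $4$ more searches when its type is $L$, and at once when its type is $R$. The cell then enters its \emph{tail}.
\item The tail is a sequence of \emph{blocks} of $m$ searches. On the last search of each block, the cell moves with probability $\varepsilon$ to an absorbing \emph{dead} state. All other states are \emph{live}.
\end{itemize}
A live state is a \emph{boundary} state if a task or block is about to begin, and an \emph{interior} state otherwise. Every cell starts at the boundary of its first task, except for one cell whose first task has type $R$. That cell starts with a deterministic lead-in through $m/2+2K=6K+1$ interior states.

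Let $\mu(s)$ and $v(s)$ be the mean and variance of the number of searches from state $s$ until death. Both vanish in the dead state, and both can be computed in polynomial time by solving linear systems. Define
\[
c(s)=\mu(s)+M\,\mathbb I\{s\text{ is interior}\},\qquad c_{\max}=\max_s c(s),\qquad \Gamma=K^2c_{\max}^2,\qquad \beta=1-\frac{\eta}{40\Gamma^2},
\]
and set
\[
\lambda_k(s)=c_{\max}+c(s)-\beta\sum_{s'}p_k(s,s')c(s')\ \ge 0 .
\]
The instance has polynomially many states, and all its numbers have polynomially many bits.

For $0<\alpha\le1$ define the holding cost
\[
C_\alpha(\pi)=\E_\pi\sum_{t\ge0}\alpha^t\sum_{k\notin\mathbf a_t}c(s_{kt}).
\]
For each cell, $\sum_t\beta^t\big(c(s_{kt})-\beta c(s_{k,t+1})\big)=c(s_{k0})$. Separating the rounds in which the cell is searched from those in which it is not gives
\begin{equation}\label{eq:tax}
V(\pi)=\sum_kc(s_{k0})+\frac{2c_{\max}}{1-\beta}-(1-\beta)\,C_\beta(\pi).
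\end{equation}
So maximising $V$ means minimising $C_\beta$. We analyse the undiscounted cost $C_1$ first.

\subsubsection{Decomposition of the cost}

Let $v_0=m^2(1-\varepsilon)/\varepsilon^2$, the variance of the length of a tail. For a joint state $\mathbf s$ put
\[
W(\mathbf s)=\sum_k\mu(s_k),\qquad \Phi(\mathbf s)=\frac14W(\mathbf s)^2-\frac12\sum_k\mu(s_k)^2-\frac14\sum_kv(s_k).
\]
Let $\tau$ be the first time at which at most two cells are live. For $t<\tau$ define the excess
\[
e_t=M\cdot\#\{k\notin\mathbf a_t: s_{kt}\text{ is interior}\}+
\begin{cases}
0&\text{if both searched cells are live},\\
W(\mathbf s_t)/2-1/4&\text{if one is live},\\
W(\mathbf s_t)&\text{if neither is live}.
\end{cases}
\]
Finally, let
\[
X=-4\Phi(\mathbf s_\tau)-2v_0,\qquad Z=X+4\sum_{t<\tau}e_t,\qquad C^\circ=\Phi(\mathbf s_0)+\frac{v_0}2+\frac{m^2}{16}.
\]
If the two cells that are live at $\tau$ have means $\mu_1,\mu_2$ and variances $v_1,v_2$, then
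\begin{equation}\label{eq:X}
X=(\mu_1-\mu_2)^2+v_1+v_2-2v_0 .
\end{equation}
If only one is live, \eqref{eq:X} holds with $\mu_2=v_2=0$.

\begin{lemma}\label{lem:identity}
If $C_1(\pi)<\infty$, then $C_1(\pi)\ge C^\circ+\frac14\big(\E_\pi Z-m^2/4\big)$. Equality holds if $\pi$ searches every live cell from time $\tau$ onwards.
\end{lemma}

\noindent\emph{Proof:} Suppose a live cell is searched and moves from $s$ to $s'$, and let $\sigma^2=\Var\,\mu(s')$. Then $\E\mu(s')=\mu(s)-1$ and, by the law of total variance, $\E v(s')=v(s)-\sigma^2$. Transitions are independent, so $\sigma^2$ enters the expected change in $\Phi$ with coefficient $\frac14-\frac12+\frac14=0$.

If the searched live cells form a set $I$ of size $i$, the expected change in $\Phi$ is therefore
\[
-\frac{iW}2+\frac{i^2}4+\sum_{k\in I}\mu(s_k)-\frac i2 .
\]
Adding the holding cost of the round gives exactly $e_t$, for each of $i=0,1,2$. Every round before $\tau$ costs at least $1$, so $\E\tau<\infty$. Since $\Phi$ is bounded, optional stopping shows that the expected cost before $\tau$ equals
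\[
\Phi(\mathbf s_0)-\E\Phi(\mathbf s_\tau)+\E\sum_{t<\tau}e_t=\Phi(\mathbf s_0)+\frac{v_0}2+\frac{\E Z}4 .
\]
Later costs are nonnegative, and they vanish if every live cell is searched. $\square$

\medskip
Call a move before $\tau$ \emph{regular} if it searches every interior cell and no dead cell. Under regular play each searcher finishes one task or block before starting another. We call the searcher that performs the lead-in $R$, and the other one $L$. All tasks and blocks have even duration, and the lead-in has odd duration. Hence $L$ is free only at even times and $R$ only at odd times, and at most one cell dies in any round.

A retirement is \emph{misplaced} if the type of its task differs from the searcher performing it. Let $\kappa$ be the first time at which all $K$ cells have retired, and let $h$ be the number of misplaced retirements.

\begin{lemma}\label{lem:endgame}
Suppose $\tau<\infty$.
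\begin{enumerate}
\item[(a)] We have $Z\ge0$. If some move is irregular, or some cell has not retired by time $\tau$, then $Z\ge2m^2$.
\item[(b)] If all moves are regular, then $Z\le6B$.
\item[(c)] If all moves are regular and $\tau>\kappa+4$, then $Z=(m/2-4h)^2$ or $Z=(m/2+4h)^2$, according as the death at time $\tau$ occurs under $L$ or under $R$.
\end{enumerate}
\end{lemma}

\noindent\emph{Proof:} From any live state, the number of searches until death can be written $A+mG$, where $G\ge1$ is geometric with parameter $\varepsilon$ and independent of $A$. Before the tail, $A$ is the number of searches needed to reach it. After $j$ searches of a block, $A=-j$. Thus
\[
\mu=m/\varepsilon+\E A,\qquad v=v_0+\Var A .
\]
The variable $|A|$ is at most $(\ell+2)m$ times a geometric variable with parameter $\eta$, so $\E A^2\le B$.

If the cell has not retired, $A=j$ requires retirement on search $j$ or search $j-4$. Each value of $A$ therefore has probability at most $2\eta$. It follows that $\Pb(|A-\E A|<2m)\le8m\eta\le1/2$, and so $\Var A\ge2m^2$.

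If two cells are live at $\tau$, these facts and \eqref{eq:X} give $0\le X\le6B$, with $X\ge2m^2$ if either cell has not retired. Regular moves have $e_t=0$. Irregular moves have $e_t\ge m^2$, because $W\ge3(m/\varepsilon-m)$ before $\tau$. This proves (b), and it proves (a) when two cells are live at $\tau$.

If only one cell is live at $\tau$, then two died together. So some move was irregular, and the survivor was not searched in round $\tau-1$. If it is at a boundary, then $\mu_1^2\ge m^2/\varepsilon^2\ge v_0$, so $X\ge0$. If it is interior, then $Z\ge4M-v_0\ge3M$. In both cases (a) follows.

For (c), consider the residue modulo $m$ of the free times of $R$, minus that of the free times of $L$. Initially it is $m/2+2K$. A retirement adds $2$ to the residue of its searcher in an $L$-task and subtracts $2$ in an $R$-task. The difference therefore falls by $2$ at a correctly placed retirement and rises by $2$ at a misplaced one. Its final value is
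\[
m/2+2K-2(K-h)+2h=m/2+4h\in(0,m).
\]
At time $\tau$, one survivor is at the start of a block and the other is $j$ searches into a block, so $Z=X=j^2$. Here $j=m-(m/2+4h)$ if $L$ has just become free, and $j=m/2+4h$ if $R$ has. $\square$

\subsubsection{Hardness of the optimal value}

Consider the \emph{reference process}, in which the retirement coins are fixed so that no cell retires. Regular play in this process is a play of the network. Network times $j$ and $j+\frac12$ correspond to rounds $jm$ and $jm+6K+1$.

Let $q(\pi)$ be the probability, in the reference process, that $\pi$ makes an irregular move or a misplaced start by round $mN$. The next two propositions are proved in Appendix \ref{app:props}.

\begin{proposition}\label{prop:lower}
Every policy satisfies $C_1(\pi)\ge C^\circ+2\eta\,q(\pi)-\eta/40$.
\end{proposition}

\begin{proposition}\label{prop:upper}
If the network has a strategy that almost surely never makes a misplaced start, then some policy satisfies $C_1(\pi)\le C^\circ+\eta/40$.
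\end{proposition}

\noindent\emph{Proof of Theorem \ref{thm:value}:} We first compare $C_\beta$ with $C_1$. Consider a default policy that always searches as many live cells as it can. From any state, it reaches $\tau$ in at most $Kc_{\max}$ rounds on average, and it pays nothing afterwards. Its undiscounted cost is therefore at most $\Gamma$.

Let $\pi$ minimise $C_\beta$, so that $C_\beta(\pi)\le\Gamma$. Let $\pi'$ follow $\pi$ in the rounds $t<\zeta$ and the default policy afterwards, where $\zeta$ is independent and $\Pb(\zeta>t)=\beta^t$. The expected cost of $\pi'$ before $\zeta$ is $C_\beta(\pi)$. Since each round before $\tau$ costs at least $1$,
\[
\Pb(\zeta<\tau)\le(1-\beta)\sum_t\beta^t\,\Pb_\pi(\tau>t)\le(1-\beta)C_\beta(\pi).
\]
Hence
\begin{equation}\label{eq:discount}
C_1(\pi')\le C_\beta(\pi)+(1-\beta)\Gamma^2=C_\beta(\pi)+\eta/40 .
\end{equation}

If $w\in\mathcal L$, Proposition \ref{prop:upper} and the inequality $C_\beta\le C_1$ give $C_\beta(\pi)\le C^\circ+\eta/40$. If $w\notin\mathcal L$, Proposition \ref{prop:network} gives $q(\pi')\ge1/2$. Proposition \ref{prop:lower} and \eqref{eq:discount} then give $C_\beta(\pi)\ge C^\circ+19\eta/20$.

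The constant $C^\circ$ is computable in polynomial time. By \eqref{eq:tax}, we have reduced $\mathcal L$ to the gap version with $U=2$ and $\Delta=(1-\beta)\eta/2$.

For $U>2$, add $U-2$ single-state cells whose rate exceeds $U\max_{k,s}\lambda_k(s)/(1-\beta)$. Omitting one of them for a single round loses more than the original cells can earn in all remaining rounds. Every optimal action therefore includes all of them, and $\opt$ shifts by a known amount. $\square$

\medskip
Our model is the special case of the restless bandit in which passive arms stay still and earn nothing. The general restless problem also has a linear program of exponential size, which gives the following.

\begin{corollary}\label{cor:restless}
The threshold problem for finite-state discounted restless bandits is EXPTIME-complete, even with two active arms per round.
\end{corollary}

\subsubsection{Hardness of an optimal action}

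A hard value does not by itself exclude a simple optimal policy. The next result excludes one directly.

\begin{theorem}\label{thm:policy}
Fix $U\ge2$. Finding an optimal action, given an instance and a joint state, is EXPTIME-hard under polynomial-time Turing reductions. In particular, there is a constant $\gamma>0$ such that no deterministic algorithm does so in time $O(2^{n^\gamma})$ on inputs of length $n$.
\end{theorem}

\noindent\emph{Proof:} Apply Lemma \ref{lem:gkr} to both $\mathcal L$ and its complement, and combine the two games. The prover's first bit $a_0$ claims that $w\in\mathcal L$ or that $w\notin\mathcal L$, and the game for that claim is then played. Some prover always avoids rejection. After a false claim, every prover is rejected within $N_0$ steps with probability at least $1/2$, for a suitable $N_0$.

Build the network and the bandit instance from this game, and let $\pi$ be the stationary policy given by an oracle for optimal actions. Propositions \ref{prop:lower} and \ref{prop:upper} and inequality \eqref{eq:discount} give
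\[
C^\circ+2\eta\,q(\pi')-\eta/40\le C_1(\pi')\le C^\circ+\eta/20,
\]
so $q(\pi')\le3/80$.

Simulate $\pi$ through the first pass of the reference process, with $r_0=0$, and read off the claim $a_0$. This takes polynomially many oracle calls. In the reference process, $\pi'$ follows this same history with probability at least $1/4$, because $\beta^{mN}\ge1/2$. If the history contained an irregular move, a misplaced start or a false claim, we would have $q(\pi')\ge1/8$. So the claim is true, and we have decided $\mathcal L$.

The extra cells used for $U>2$ do not affect this argument. The last assertion follows from the time hierarchy theorem. $\square$

\subsection{Case (II): Martingale rates}

In the next construction every cell has a fixed unknown rate, equally likely to be $0$ or $2$. Its state affects only the chance that a search reveals this rate. All the difficulty then lies in deciding what to learn.

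\begin{theorem}\label{thm:martingale}
Theorem \ref{thm:value} holds in case (II), even if all rates belong to $\{0,1,2\}$.
\end{theorem}

\noindent\emph{Proof:} Take an instance of the gap version from Theorem \ref{thm:value}. It has $K>U$, and after scaling its rates lie in $[0,1]$. Give each cell two new absorbing states, \emph{high} and \emph{low}, with rates $2$ and $0$, and give every old state the rate $1$.

Fix $\delta\in(0,1/2)$. A search in an old state $s$ \emph{resolves} the cell to high with probability $\delta\lambda_k(s)$, and to low with the same probability. Otherwise the cell moves as before. The new rates are martingales. Write $\opt'$ for the new optimal value. We claim that
\begin{equation}\label{eq:mart}
\Big|\,\opt'-\frac U{1-\beta}-\frac{\delta\beta}{1-\beta}\,\opt\,\Big|\le\frac{8\delta^2U^3}{(1-\beta)^3}.
\end{equation}

For the upper bound, take any policy for the new instance. Its behaviour on histories without a resolution defines a policy for the old instance. Let $R_u\le U$ be the expected reward of that old policy in round $u$. A resolution occurs before round $u$ with probability at most $2\delta Uu$, so the expected number of cells that become high in round $u$ is at most $\delta R_u+2\delta^2U^2u$. The new reward in a round is at most $U$ plus the number of high cells. Its expectation in round $t$ is therefore at most
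\[
U+\delta\sum_{u<t}R_u+\delta^2U^2t^2 .
\]

For the lower bound, follow an optimal old policy, with expected rewards $R_u$, until the first resolution. Afterwards search the $U$ cells with the largest rates. The probability that the first $t$ rounds contain exactly one resolution, and that it is to high, is at least
\[
(1-2\delta)^{Ut}\,\delta\sum_{u<t}R_u\ \ge\ \delta\sum_{u<t}R_u-2\delta^2U^2t^2 .
\]
On this event round $t$ earns $U+1$. Since $K>U$, it earns less than $U$ only after two or more resolutions, which has probability at most $2\delta^2U^2t^2$. Its expected reward is therefore at least $U+\delta\sum_{u<t}R_u-4\delta^2U^3t^2$.

Summing over $t$ and using $\sum_t\beta^tt^2\le2/(1-\beta)^3$ proves \eqref{eq:mart}. With $\delta=\min\{1/4,\ \beta(1-\beta)^2\Delta/(32U^3)\}$, the new instance has a gap of at least $\delta\beta\Delta/(2(1-\beta))$ at a computable threshold. $\square$

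\section{Discussion}\label{sec:discussion}

The complexity of the discounted bandit changes abruptly with the number of plays. It is polynomial for one play and EXPTIME-complete for any fixed number above one. Heterogeneous searchers, connected search regions and a hard full information problem are not needed for this. In our instances the best action for a single round is simply to take the $U$ largest rates. The results therefore give a rigorous reason to study regret, index heuristics and approximation in place of exact optimality.

The results have two limitations. First, the gaps are exponentially small, so they do not exclude efficient policies that come within a small constant factor of the optimum. As Remark \ref{rem:model} indicates, the exact problem with two searchers and a fixed discount factor would need a different argument.

Second, our cells are general finite Markov chains. In case (II) the quality of an observation depends on the state of the cell. We have not proved hardness for the particular model of Grant et al.\ (2020) with Poisson counts and independent gamma priors. Its posterior states never recur, whereas our construction stores information in cycles, and its complexity remains open.

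\section*{References}
{\small
\begin{description}
\item Anantharam, V., Varaiya, P. and Walrand, J. (1987). Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays, Part I. \emph{IEEE Transactions on Automatic Control}, 32(11):968--976.
\item Bruno, J., Coffman, E.~G. and Sethi, R. (1974). Scheduling independent tasks to reduce mean finishing time. \emph{Communications of the ACM}, 17(7):382--387.
\item Eastman, W.~L., Even, S. and Isaacs, I.~M. (1964). Bounds for the optimal scheduling of $n$ jobs on $m$ processors. \emph{Management Science}, 11(2):268--279.
\item Garey, M.~R. and Johnson, D.~S. (1979). \emph{Computers and Intractability}. Freeman.
\item Gittins, J., Glazebrook, K. and Weber, R. (2011). \emph{Multi-Armed Bandit Allocation Indices}. Wiley.
\item Gittins, J.~C. and Jones, D.~M. (1974). A dynamic allocation index for the sequential design of experiments. In \emph{Progress in Statistics}, 241--266. North-Holland.
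\item Goldwasser, S., Kalai, Y.~T. and Rothblum, G.~N. (2015). Delegating computation: interactive proofs for muggles. \emph{Journal of the ACM}, 62(4), Article 27.
\item Glazebrook, K.~D. and Wilkinson, D.~J. (2000). Index-based policies for discounted multi-armed bandits on parallel machines. \emph{Annals of Applied Probability}, 10(3):877--896.
\item Grant, J.~A., Leslie, D.~S., Glazebrook, K., Szechtman, R. and Letchford, A.~N. (2020). Adaptive policies for perimeter surveillance problems. \emph{European Journal of Operational Research}, 283(1):265--278. arXiv:1810.02176.
\item Guha, S. (2026). Budgeted Bayesian bandits for future utilization. arXiv:2610.24156.
\item Guha, S. and Munagala, K. (2013). Approximation algorithms for Bayesian multi-armed bandit problems. arXiv:1306.3525.
\item Lund, C., Fortnow, L., Karloff, H. and Nisan, N. (1992). Algebraic methods for interactive proof systems. \emph{Journal of the ACM}, 39(4):859--868.
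\item Moseley, B., Pruhs, K., Uetz, M. and Zhou, R. (2026). Minimizing completion times of stochastic jobs on parallel machines is hard. Preprint.
\item Pandelis, D.~G. and Teneketzis, D. (1999). On the optimality of the Gittins index rule for multi-armed bandits with multiple plays. \emph{Mathematical Methods of Operations Research}, 50:449--461.
\item Papadimitriou, C.~H. and Tsitsiklis, J.~N. (1999). The complexity of optimal queuing network control. \emph{Mathematics of Operations Research}, 24(2):293--305.
\item Schaefer, T.~J. (1978). The complexity of satisfiability problems. In \emph{Proceedings of STOC}, 216--226.
\item Varaiya, P., Walrand, J. and Buyukkoc, C. (1985). Extensions of the multiarmed bandit problem: the discounted case. \emph{IEEE Transactions on Automatic Control}, 30(5):426--439.
\item Weiss, G. (1990). Approximation results in parallel machines stochastic scheduling. \emph{Annals of Operations Research}, 26:195--242.
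\item Whittle, P. (1980). Multi-armed bandits and the Gittins index. \emph{Journal of the Royal Statistical Society B}, 42(2):143--149.
\item Whittle, P. (1988). Restless bandits: activity allocation in a changing world. \emph{Journal of Applied Probability}, 25A:287--298.
\end{description}}

\appendix

\section{Lemma \ref{lem:gkr} Proof: A verifier with polynomial memory}\label{app:gkr}

The protocol is that of Goldwasser et al.\ (2015), specialised to the computation of a Turing machine. Represent a machine deciding $\mathcal L$ by a cyclic array of $2^n$ symbols, where $n$ is polynomial in $|w|$. The array is updated by a fixed rule $f$ that depends on three adjacent symbols. We arrange that after $2^n$ updates, position $0$ holds a designated symbol exactly when $w\in\mathcal L$.

Embed the symbols in a field $\mathbb F$ of characteristic $2$ with $2^{2n}\le|\mathbb F|\le2^{O(n)}$, sending the blank to $0$. Extend $f$ to a polynomial of constant degree. Let $T_t:\mathbb F^n\to\mathbb F$ be the multilinear extension of the array at time $t$. Then
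\[
T_t(z)=\sum_{u_1,u_2,u_3\in\{0,1\}^n}S(z,u_1,u_2,u_3)\,f\big(T_{t-1}(u_1),T_{t-1}(u_2),T_{t-1}(u_3)\big),
\]
where $S$ is the multilinear extension of the indicator that $(u_1,u_2,u_3)=(z-1,z,z+1)$ as binary addresses modulo $2^n$. We can evaluate $S$ in polynomial time by dynamic programming over the carries. We can also evaluate $T_0$, since the initial array has $O(|w|)$ nonzero entries.

The verifier starts from the claim that $T_{2^n}(0)$ is the designated symbol. Given a claimed value of $T_t(z)$, it runs the sum-check protocol of Lund et al.\ (1992) on the sum above. This leaves claimed values of $T_{t-1}$ at three points. The prover then sends the restriction of $T_{t-1}$ to a quadratic curve through these points, a polynomial of degree at most $2n$. The verifier checks it against the three values, and takes its value at a random point of the curve as the next claim. At $t=0$ it checks the claim directly.

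An honest prover with a true claim always passes. At each level, a false claim passes the checks and becomes a true one with probability $O(n)/|\mathbb F|$. The total error is $O(n2^{-n})$, which is at most $1/2$ once $n$ is large enough.

All coins are public, and the verifier stores only counters and $O(n)$ field elements. One of its steps, reading at most one coin and one bit from the prover, is therefore computed by a circuit $F$ of polynomial size. Let the first bit of its state record rejection, make acceptance absorbing, and let $N_0$ bound its running time. $\square$

\section{Theorem \ref{thm:value} Proof: Bounds on the undiscounted cost}\label{app:props}

\noindent\emph{Proof of Proposition \ref{prop:lower}:} We may assume $C_1(\pi)<\infty$. Let $\mathcal D$ be the event that $\kappa<\tau$ and all moves before $\kappa$ are regular.

Under regular play, a retirement or death under $L$ occurs at an even time, and one under $R$ at an odd time. Hence $\kappa\ne\tau$. Outside $\mathcal D$, therefore, either a move is irregular or some cell has not retired by $\tau$. By Lemma \ref{lem:endgame}(a), $Z\ge2m^2\ge m^2/4+16$ there.

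Now condition on a history up to $\kappa$ that lies in $\mathcal D$. This fixes $h$, and $4h<m/2$. The probability that play stays regular and $\tau\le\kappa+4$ is at most $4\varepsilon$, and in that case we use only $Z\ge0$. If a move before $\min\{\tau,\kappa+4\}$ is irregular, then $Z\ge2m^2$.

In the remaining case, condition further on the history up to $\kappa+4$, when some number $k\ge3$ of cells are live, all in their tails. Decide the outcomes of later block completions, in time order, by independent coins with death probability $\varepsilon$. Let $\nu$ be the index of the $(k-2)$th death in this sequence of coins. It is a sum of $k-2$ independent geometric variables, so
\[
|\E(-1)^\nu|=\Big(\frac{\varepsilon}{2-\varepsilon}\Big)^{k-2}\le\varepsilon .
\]
While play is regular, block completions alternate between $L$ and $R$. So if play stays regular, Lemma \ref{lem:endgame}(c) gives $Z=(m/2+4h\chi)^2$, where $\chi=\pm(-1)^\nu$ and the sign is fixed by the conditioning. If play becomes irregular, then $Z\ge2m^2>(m/2+4h\chi)^2$. The conditional mean of $Z$ is thus at least $m^2/4+16h^2-4mh\varepsilon$.

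Combining the three cases, on $\mathcal D$ we have
\[
\E[Z\mid\text{history up to }\kappa]\ge(1-4\varepsilon)\big(m^2/4+16h^2-4mh\varepsilon\big)\ge m^2/4+16h^2-3m^2\varepsilon .
\]
Writing $\mathcal G=\mathcal D\cap\{h=0\}$, we conclude that
\begin{equation}\label{eq:Zlower}
\E Z\ge m^2/4+16\,\Pb(\mathcal G^c)-3m^2\varepsilon .
\end{equation}

It remains to bound $\Pb(\mathcal G^c)$. Take a history of the reference process that ends with its first irregular move or misplaced start, no later than round $mN$. It involves at most $2N+1$ retirement coins. Its probability in the true process is therefore at least $(1-\eta)^{2N+1}\ge1/2$ times its reference probability.

After an irregular move, $\mathcal G$ fails. After a misplaced start, the coin assigned to that task calls for retirement with probability $\eta$, and then either $\mathcal D$ fails or $h\ge1$. Hence $\Pb(\mathcal G^c)\ge\eta\,q(\pi)/2$. The proposition follows from \eqref{eq:Zlower}, Lemma \ref{lem:identity} and the inequality $3m^2\varepsilon\le\eta/10$. $\square$

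\bigskip\noindent\emph{Proof of Proposition \ref{prop:upper}:} We describe a regular policy. From time $\kappa$, or from the first death if that is earlier, it makes arbitrary regular moves. From time $\tau$ it searches every live cell. Before these times it has two stages.

\smallskip\noindent\emph{Stage 1: fewer than two cells are in their tails.} Follow the given strategy for the network. When the first cell enters its tail, keep it in the simulation by drawing its further tasks privately. Carry out each such task of length $j$ as $j$ consecutive blocks under the same searcher.

Correctly placed retirements delay $L$ and advance $R$ by at most $2K$ rounds in total. Since $2K<6K+1<m$, the searchers become free in the same order as the stations do. The simulation is therefore valid, and no start is misplaced.

\smallskip\noindent\emph{Stage 2: at least two cells are in their tails.} Abandon the simulation. A free searcher starts a waiting task of its own type if there is one. Otherwise it starts a block. A block is available, because the other searcher occupies at most one of the cells in their tails. Again no start is misplaced.

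\smallskip
We next bound the duration of the two stages. In Stage 1, every round searches a cell that has not reached its tail. In Stage 2, at least one of any $m+1$ consecutive rounds does so, since a searcher that is performing blocks becomes free within $m$ rounds. Each cell needs at most $\sqrt B$ searches on average to reach its tail. The expected duration is therefore at most $(m+1)(K\sqrt B+1)\le4KB$.

A regular round causes a death with probability at most $\varepsilon$. So the probability of any death by time $\kappa+4$ is at most $(4KB+4)\varepsilon$. If there is no such death, then $h=0$ and $\tau>\kappa+4$, and Lemma \ref{lem:endgame}(c) gives $Z=m^2/4$. Otherwise Lemma \ref{lem:endgame}(b) gives $Z\le6B$. Thus
\[
\E Z\le m^2/4+6B(4KB+4)\varepsilon\le m^2/4+48KB^2\varepsilon\le m^2/4+\eta/10 .
\]
The policy searches two live cells in every round before $\tau$, so its cost is finite. The equality case of Lemma \ref{lem:identity} now gives $C_1(\pi)\le C^\circ+\eta/40$. $\square$

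\end{document}
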